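# THE EXACT BACKTRACKING THRESHOLD OF A PENALTY NEWTON METHOD FOR STRONGLY MONOTONE COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the line search parameters for which the damped Newton method of Li and Zeng solves every complementarity problem that is strongly monotone with modulus $\mu$ and has Jacobians bounded by $L=\kappa\mu>\mu$. If the penalty parameter is at least $1/\mu$, this happens if and only if the backtracking factor $\rho$ and the Armijo constant $\sigma$ satisfy $\rho\ge(\kappa-1+\sigma)/(\kappa+1)$. For symmetric Jacobians, $\kappa$ is replaced by $(\kappa+1)/(2\sqrt\kappa)$. Below the threshold the iterates can converge to a non-solution from an open set of starting points, so the published convergence theorem is false as stated. For each $\rho$ we also give an open set of linear problems on which exact line search, and every monotone rule with steps $\rho^m$, can fail arbitrarily near the solution. A two-sided line search restores global convergence for all $\kappa$.

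*Key words:* Nonlinear complementarity, damped Newton method, line search, jamming.

## 1. Introduction

Given $F:R^n\to R^n$, the nonlinear complementarity problem NCP(F) asks for a vector $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1.1}$$

For strongly monotone $F$, Taji, Fukushima and Ibaraki [10] globalized Newton's method by a line search on a differentiable merit function. Each of their iterations solves a linear complementarity problem of dimension $n$. Li and Zeng [7] reduced the subproblem to the indices with $F_i(x)\le0$ and used the nonsmooth penalty function

$$\phi_r(x)=x^TF(x)^++\frac r2\|F(x)^-\|^2,\qquad x\ge0, \tag{1.2}$$

where $a^\pm=\max\{\pm a,0\}$. Their step is found by Armijo backtracking with factor $\rho$ and constant $\sigma$. Theorem 3.4 of [7] asserts global convergence for all $\rho,\sigma\in(0,1)$ when $r>1/(2\mu)$, where $\mu$ is the modulus of strong monotonicity.

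In the usual theory for smooth merit functions, $\rho$ affects only the efficiency of a method. Here the direction jumps exactly where the merit function has a kink. We therefore ask: *for which backtracking factors does the method converge?*

Let $\|F'\|\le L$ with $L>\mu$, and put $\kappa=L/\mu$. For $r\ge1/\mu$, and in fact under the weaker condition (3.1) below, we prove that the method converges on all such problems if and only if

$$\rho\ge\frac{\kappa-1+\sigma}{\kappa+1}. \tag{1.3}$$

The threshold is the same if convergence is required only from almost every starting point. Thus step halving is safe exactly for $\kappa\le3-2\sigma$. We also find the threshold for symmetric Jacobians. Below the threshold, increasing $r$ does not restore convergence on the class.

In particular, Theorems 3.4 and 3.6 of [7] are false as stated. The proof of the former applies the descent inequality to a limit of search directions, which need not be the search direction at the limit point. We recover the global theorem at and above the threshold, and the quadratic convergence theorem strictly above it.

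That descent methods can jam at kinks is classical, see Wolfe [11]. For nonsmooth Newton methods, jamming is usually excluded by a regularity assumption at the limit point [8, 6] or by changing the subproblem [9, 4]. We do neither. The closest work that we know is that of Asl and Overton [1] on the gradient method for the functions $a|x_1|+x_2+\cdots+x_n$. They find a value of the Armijo constant above which every Armijo–Wolfe search fails and below which the longest admissible step succeeds. For their bracketing search, an intermediate range of parameters remains undecided. Their proof compares the function with its linear part, and our comparison of $\phi_r$ with a smooth minorant is of the same kind. Condition (1.3), however, is necessary and sufficient for an implemented search on a whole class of nonlinear problems. We know of no earlier result of this type for the backtracking factor.

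Section 2 recalls the algorithm and constructs the minorant. Section 3 proves convergence under the threshold condition, and also for a two-sided search of Goldstein's type [5] that needs no bound on $\kappa$. Section 4 gives the counterexamples.

## 2. The Algorithm and a Smooth Minorant

Norms are Euclidean. We work throughout under the following hypothesis.

**Assumption (A).** $F$ is continuously differentiable, and there is $\mu>0$ such that $v^TF'(x)v\ge\mu\|v\|^2$ for all $x,v\in R^n$.

Then NCP(F) has a unique solution $x^*$. For $x\ge0$, the direction $p=p(x)$ of [7] is defined by

$$x_i+p_i=0\qquad\text{if }F_i(x)>0, \tag{2.1}$$

$$x_i+p_i\ge0,\quad F_i(x)+\nabla F_i(x)^Tp\ge0,\quad (x_i+p_i)(F_i(x)+\nabla F_i(x)^Tp)=0\qquad\text{if }F_i(x)\le0. \tag{2.2}$$

It exists and is unique, because a linear complementarity problem with a positive definite matrix has exactly one solution [3].

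**Algorithm 1** (Li and Zeng). Choose $r>0$, $\rho,\sigma\in(0,1)$ and $x^0\ge0$. For $k=0,1,\dots$:

Step 1. Compute $p^k=p(x^k)$.

Step 2. Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with

$$\phi_r(x^k+\lambda p^k)-\phi_r(x^k)\le-\frac\sigma2\lambda\,(p^k)^TF'(x^k)p^k. \tag{2.3}$$

Step 3. Put $x^{k+1}=x^k+\lambda_kp^k$.

The iterates stay nonnegative, and the sequence is constant once it reaches $x^*$. We begin with an error bound of a standard type.

**Lemma 2.1.** *Let $\tau=\min\{1,r\mu\}$. For every $x\ge0$,*

$$\phi_r(x)\ge\frac\tau2(x-x^*)^T(F(x)-F(x^*))\ge\frac{\tau\mu}2\|x-x^*\|^2.$$

*Proof.* Put $d=x-x^*$ and $\Delta=d^T(F(x)-F(x^*))\ge\mu\|d\|^2$. Since $d^TF(x^*)\ge0$,

$$\Delta\le d^TF(x)\le x^TF(x)^++\frac1{2\mu}\|F(x)^-\|^2+\frac\mu2\|d\|^2\le\frac{\phi_r(x)}\tau+\frac\Delta2 .$$

Q.E.D.

The map $p(\cdot)$ is discontinuous, so we need a set that contains its limits. For $z\ge0$, let $P(z)$ consist of the vectors $p$ such that, with $u=F'(z)p$,

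$$(z_i+p_i)(F_i(z)+u_i)=0\ \text{ for all }i,\qquad F_i(z)+u_i\ge0\ \text{ if }F_i(z)<0. \tag{2.4}$$

The next lemma is a variant of Lemma 3.2 and Theorem 3.3 of [7].

**Lemma 2.2.** *The map $p(\cdot)$ is bounded on bounded subsets of $R^n_+$. If $x^k\to z$ and $p(x^k)\to p$, then $p\in P(z)$. If $0\in P(z)$, then $z=x^*$.*

*Proof.* The vector $y=x+p(x)$ satisfies $y^T(F(x)+F'(x)(y-x))=0$. Hence $\mu\|y\|\le\|F(x)-F'(x)x\|$. The equations in (2.4) hold for each pair $(x^k,p(x^k))$ and pass to the limit. So do the inequalities, since $F_i(z)<0$ implies $F_i(x^k)<0$ for large $k$. For $p=0$, (2.4) says that $z_iF_i(z)=0$ for all $i$ and that no $F_i(z)$ is negative. Q.E.D.

Fix $z\ge0$. Let $N=\{i:F_i(z)<0\}$ and $Z=\{i:F_i(z)=0\}$, and define

$$\psi_z(x)=\sum_{i\notin N}x_iF_i(x)+\frac r2\sum_{i\in N}F_i(x)^2,\qquad E_z=\phi_r-\psi_z .$$

The function $\psi_z$ is continuously differentiable. For $x\ge0$ near $z$,

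$$E_z(x)=\sum_{i\in Z}\Big[x_iF_i(x)^-+\frac r2\big(F_i(x)^-\big)^2\Big]\ge0,\qquad E_z(z)=0. \tag{2.5}$$

So $\psi_z$ touches $\phi_r$ from below at $z$. A vector of $P(z)$ may be an ascent direction of $\phi_r$. For $\psi_z$, however, the descent estimate of [7, Proposition 2.1] extends to all of $P(z)$.

**Proposition 2.3.** *Let $p\in P(z)$, $u=F'(z)p$ and $D=-\nabla\psi_z(z)^Tp$. Then*

$$D=z^TF(z)^++\sum_{i\notin N}p_iu_i+r\sum_{i\in N}|F_i(z)|u_i\ \ge\ \Big(1-\frac1{4r\mu}\Big)p^Tu. \tag{2.6}$$

*If $p=p(z)$, the directional derivative of $\phi_r$ at $z$ along $p$ equals $-D$.*

*Proof.* By (2.4), $p_iF_i(z)+z_iu_i=-z_iF_i(z)-p_iu_i$, which gives the equality. Also by (2.4),

$$i\in N\ \Longrightarrow\ u_i>0,\ \text{ and either } u_i=|F_i(z)| \text{ or } p_i\le0. \tag{2.7}$$

In both cases $r|F_i(z)|u_i\ge p_iu_i-p_i^2/(4r)$. Hence $D\ge p^Tu-\|p\|^2/(4r)$, and (A) gives (2.6). If $p=p(z)$, then $u_i\ge0$ on $Z$, so $E_z(z+\lambda p)=o(\lambda)$ as $\lambda\downarrow0$. Q.E.D.

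In particular, Step 2 is finite when $r>1/(2\mu)$.

## 3. Global and Local Convergence

Let $\mathcal C(\mu,L)$ be the class of maps, in any dimension, that satisfy (A) and $\|F'(x)\|\le L$ for all $x$. Let $\mathcal S(\mu,L)$ be the subclass with symmetric Jacobians. With $\kappa=L/\mu$, put

$$\chi=\kappa\ \text{ for }\mathcal C(\mu,L),\qquad \chi=\frac{\kappa+1}{2\sqrt\kappa}\ \text{ for }\mathcal S(\mu,L),\qquad \chi_*=\frac{1+\rho-\sigma}{1-\rho}.$$

The inequality $\chi\le\chi_*$ is the same as $\rho\ge(\chi-1+\sigma)/(\chi+1)$. Our condition on the penalty parameter is

$$r\mu>\max\Big\{\frac12,\ \sigma,\ \frac{\rho}{1+\rho-\sigma}\Big\}. \tag{3.1}$$

It holds whenever $r\ge1/\mu$. If $\sigma\le\min\{1/2,1-\rho\}$, it is just the condition $r>1/(2\mu)$ of [7].

We first describe the only way in which convergence can fail.

**Lemma 3.1.** *Let $x^0\ge0$ and $x^{k+1}=x^k+\lambda_kp^k$, where $p^k=p(x^k)$ and $\lambda_k\in(0,1]$ satisfies (2.3). Then one of the following holds.*

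(i) *$\liminf\|p^k\|=0$ and $x^k\to x^*$.*

(ii) *$\lambda_k\to0$, the sequence $x^k$ has a limit $z$, and along some infinite index set $K$,*

$$p^k\to p\in P(z)\setminus\{0\},\qquad E_z(x^{k+1})\le E_z(x^k). \tag{3.2}$$

*Proof.* By Lemmas 2.1 and 2.2, both $x^k$ and $p^k$ are bounded. If $\liminf\|p^k\|=0$, Lemma 2.2 shows that $x^*$ is an accumulation point. Then $\phi_r(x^k)$ decreases to $0$, and $x^k\to x^*$ by Lemma 2.1.

Otherwise, summing (2.3) gives $\sum\lambda_k<\infty$, so $x^k$ has a limit $z$. By (2.5), the numbers $E_z(x^k)$ are eventually nonnegative and tend to $0$. They cannot therefore be strictly increasing from some index on. Choose an infinite set of indices at which they do not increase and along which $p^k$ converges. Lemma 2.2 gives (3.2). Q.E.D.

The two classes enter the convergence proof only through the next inequality.

**Lemma 3.2.** *Let $F$ belong to one of the two classes, and let $\chi\le\chi_*$. There is $T\ge\chi_*\mu$ such that*

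$$T\|v\|^2+T^{-1}\|F'(x)v\|^2\le2\chi_*\,v^TF'(x)v\qquad\text{for all }x,v. \tag{3.3}$$

*If $\chi<\chi_*$, then $T$ can be chosen so that (3.3) is strict for $v\ne0$.*

*Proof.* For $\mathcal C(\mu,L)$ take $T=\chi_*\mu\ge L$. The left side is at most $2\chi_*\mu\|v\|^2$, strictly so if $T>L$ and $v\neq0$.

For $\mathcal S(\mu,L)$ put $\omega=\chi_*+\sqrt{\chi_*^2-1}$. Then $\omega+\omega^{-1}=2\chi_*$ and $\kappa\le\omega^2$. Let $T$ be the midpoint of the interval $[\max\{\chi_*\mu,L/\omega\},\ \omega\mu]$. Every eigenvalue $\nu$ of $F'(x)$ lies in $[T/\omega,T\omega]$, so $T+\nu^2/T\le2\chi_*\nu$. This is (3.3). If $\chi<\chi_*$, the first interval has positive length, so $T/\omega<\nu<T\omega$ and the inequality is strict. Q.E.D.

**Theorem 3.3.** *Let $F$ belong to $\mathcal C(\mu,L)$ or $\mathcal S(\mu,L)$, let (3.1) hold, and let $\chi\le\chi_*$. Then Algorithm 1 converges to $x^*$ from every $x^0\ge0$. If $\chi<\chi_*$, then also $\liminf\|p^k\|=0$.*

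*Proof.* We only have to consider case (ii) of Lemma 3.1. Let $u$ and $D$ be as in Proposition 2.3. For large $k\in K$ the step $\lambda_k'=\lambda_k/\rho$ was tried and rejected. Put $\tilde x^k=x^k+\lambda_k'p^k$. By the rejection and (3.2),

$$-\frac\sigma2\lambda_k'(p^k)^TF'(x^k)p^k<\big[\psi_z(\tilde x^k)-\psi_z(x^k)\big]+\big[E_z(\tilde x^k)-E_z(x^{k+1})\big]. \tag{3.4}$$

The first bracket equals $-\lambda_k'D+o(\lambda_k')$. The second involves only the last part of the rejected step, since $\tilde x^k-x^{k+1}=(1-\rho)\lambda_k'p^k$. For $i\in Z$, the inequality $(a+b)^-\le a^-+b^-$ gives

$$F_i(\tilde x^k)^--F_i(x^{k+1})^-\le(1-\rho)\lambda_k'u_i^-+o(\lambda_k').$$

Both values of $F_i$ tend to $0$, and they differ by $O(\lambda_k')$. Hence, by (2.5), the second bracket is at most

$$(1-\rho)\lambda_k'\sum_{i\in Z}z_iu_i^-+o(\lambda_k').$$

For $i\in Z$, (2.4) gives $z_iu_i=-p_iu_i$, so $z_iu_i^-=(p_iu_i)^+$. Divide (3.4) by $\lambda_k'$, pass to the limit and use (2.6). Enlarging the sum from $i\in Z$ to $i\notin N$, we obtain

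$$z^TF(z)^++\sum_{i\notin N}\big[p_iu_i-(1-\rho)(p_iu_i)^+\big]+r\sum_{i\in N}|F_i(z)|u_i\le\frac\sigma2p^Tu. \tag{3.5}$$

We bound all the summands from below by one quadratic form. With $T$ from Lemma 3.2, let

$$Q(a,b)=\frac{1+\rho}2ab-\frac{1-\rho}4\big(Ta^2+T^{-1}b^2\big).$$

For $i\notin N$,

$$p_iu_i-(1-\rho)(p_iu_i)^+=\frac{1+\rho}2p_iu_i-\frac{1-\rho}2|p_iu_i|\ge Q(p_i,u_i).$$

For $i\in N$ we claim that $r|F_i(z)|u_i>Q(p_i,u_i)$. By (2.7), $u_i>0$. If $p_i\le0$, the left side is positive and the right side negative. Otherwise $u_i=|F_i(z)|$, and (3.1) gives

$$Q(p_i,u_i)\le\max_aQ(a,u_i)=\frac{\rho\,u_i^2}{(1-\rho)T}\le\frac{\rho\,u_i^2}{(1+\rho-\sigma)\mu}<ru_i^2 .$$

Finally, by (3.3),

$$\sum_{i=1}^nQ(p_i,u_i)\ge\Big(\frac{1+\rho}2-\frac{1-\rho}2\chi_*\Big)p^Tu=\frac\sigma2p^Tu. \tag{3.6}$$

These estimates are compatible with (3.5) only if $N=\emptyset$ and $z^TF(z)^+=0$, that is, only if $z=x^*$. If $\chi<\chi_*$, then (3.6) is strict, and case (ii) cannot occur at all. Q.E.D.

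The factor $1-\rho$ in (3.5) comes from the gap between the accepted step and the last rejected one. This suggests a search that has no such gap. For $p^k\ne0$, put

$$\theta_k(\lambda)=\frac{\phi_r(x^k)-\phi_r(x^k+\lambda p^k)}{\frac12\lambda\,(p^k)^TF'(x^k)p^k}.$$

**Algorithm 2.** Replace Step 2 of Algorithm 1 by the following rule. If $\lambda=1$ satisfies (2.3), take $\lambda_k=1$. Otherwise take any $\lambda_k\in(0,1)$ with $\sigma\le\theta_k(\lambda_k)\le1$.

**Theorem 3.4.** *Let (A) hold and $r>1/(2\mu)$. A step of Algorithm 2 can be found by finitely many bisections. For every $x^0\ge0$, the iterates converge to $x^*$ and $\liminf\|p^k\|=0$.*

*Proof.* By Proposition 2.3, $\theta_k$ extends continuously to $[0,1]$ with $\theta_k(0)>1$. If $\theta_k(1)<\sigma$, bisect $[0,1]$, keeping $\theta_k>1$ at the left end and $\theta_k<\sigma$ at the right end. By uniform continuity, some midpoint is accepted.

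In case (ii) of Lemma 3.1 we would have, for large $k\in K$,

$$\tfrac12\lambda_k(p^k)^TF'(x^k)p^k\ge\phi_r(x^k)-\phi_r(x^{k+1})\ge\psi_z(x^k)-\psi_z(x^{k+1})=\lambda_kD+o(\lambda_k).$$

Then $D\le\frac12p^Tu$, contrary to (2.6). Q.E.D.

We turn to the rate of convergence. Let $\gamma=\{i:x_i^*>0\}$. We use the concavity hypothesis of [7], which every affine map satisfies:

$$F_i(y)\le F_i(x)+\nabla F_i(x)^T(y-x)\qquad\text{for }i\in\gamma\text{ and all }x,y\ge0\text{ near }x^*. \tag{3.7}$$

**Theorem 3.5.** *Consider Algorithm 1 under the hypotheses of Theorem 3.3 with $\chi<\chi_*$, or Algorithm 2 under (A) with $r\mu>\max\{1/2,\sigma\}$. If (3.7) holds, then $\lambda_k=1$ for large $k$ and the convergence is superlinear. It is quadratic if $F'$ is Lipschitz near $x^*$, and finite if $F$ is affine.*

*Proof.* Let $G=\{x\ge0:F_i(x)\le0\text{ for }i\in\gamma\}$. Since $x^k\to x^*$ and $\liminf\|p^k\|=0$, infinitely many $k$ satisfy $x_i^k+p_i^k>0$ for all $i\in\gamma$. For these $k$, (2.1) gives $x^k\in G$.

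Let $x\in G$ be near $x^*$, and put $p=p(x)$, $y=x+p$ and $v=F(x)+F'(x)p$. Then $y\ge0$, $y^Tv=0$ and $v_i\ge0$ on $\gamma$. Hence $(y-x^*)^T(v-F(x^*))\le0$, and (A) yields

$$\mu\|y-x^*\|\le\|F(x)-F(x^*)-F'(x)(x-x^*)\|=o(\|x-x^*\|). \tag{3.8}$$

In particular, $y_i>0$ and $v_i=0$ on $\gamma$. By (3.7), $y\in G$.

The term $y_iF_i(y)^+$ therefore vanishes for $i\in\gamma$. It also vanishes if $F_i(x^*)>0$, because then $y_i=0$. All other terms of $\phi_r(y)$ are $O(\|y-x^*\|^2)$. By (3.8) and Lemma 2.1,

$$\phi_r(x)-\phi_r(y)\ge\frac\tau2p^TF'(x)p+o(\|p\|^2).$$

Since $\sigma<\tau$, the unit step is accepted. By induction, all late iterates lie in $G$ and all late steps equal $1$. The three conclusions on the rate follow from (3.8). Q.E.D.

## 4. Counterexamples

We give two constructions. The first shows that the threshold is exact. The second is stable under perturbation of the data.

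**Problem 1.** Fix one of the two classes and suppose that $\chi>\chi_*$, that is,

$$(1-\rho)\frac{\chi+1}2>1-\frac\sigma2 .$$

For $\mathcal C(\mu,L)$ and $\mathcal S(\mu,L)$ respectively, start from

$$M=\begin{pmatrix}\mu&\sqrt{L^2-\mu^2}\\-\sqrt{L^2-\mu^2}&\mu\end{pmatrix}\quad\text{or}\quad M=\begin{pmatrix}\mu&0\\0&L\end{pmatrix},\qquad a=\begin{pmatrix}\sqrt L\\ \sqrt\mu\end{pmatrix}.$$

In both cases the angle $\alpha$ between $a$ and $Ma$ has $\cos\alpha=1/\chi$. Change $M$ and $a$ by an orthogonal transformation, which preserves the class, so that the first unit vector $e_1$ bisects this angle and $a_2\ge0$. Put $c=a^TMa$ and $c_1=a_1(Ma)_1$. Then $c_1/c=\cos^2(\alpha/2)/\cos\alpha=(\chi+1)/2$. After perturbing $a$ slightly if $a_2=0$, we have $a>0$ and

$$(1-\rho)c_1>(1-\nu)c\qquad\text{for some }\nu\in(0,\sigma/2). \tag{4.1}$$

Choose $\delta>0$ with $a_2\delta<(\sigma/2-\nu)c$, and define

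$$F(x)=M(x-a)+\delta e_2 .$$

The point $a$ is not a solution, since $a_2F_2(a)>0$.

**Theorem 4.1.** *Let $\chi>\chi_*$.*

(a) *Problem 1 has a starting point from which Algorithm 1 converges to $a$ for every $r>0$.*

(b) *If $L>\mu$ and $r\mu>\sigma$, the class contains a $C^\infty$ map on $R^2$ for which Algorithm 1 converges to a non-solution from a nonempty open set of starting points.*

*Proof.* (a) For a large integer $m$, put

$$\eta=\rho^m,\qquad\lambda_k=\eta^{k+1},\qquad\zeta_k=\prod_{j\ge k}(1-\lambda_j)^{-1},\qquad x^k=\zeta_ka .$$

Then $0<1-1/\zeta_k\le\lambda_k/(1-\eta)$, so $x^k\to a$. Let $f(x)=x^TF(x)$. Note that $(Ma)_1>0$ and $f(a)=a_2\delta$. By (4.1), we can take $m$ so large that $\eta\le1/2$ and, for all $k$,

$$F(x^k)>0,\qquad f(x^k)<\Big(\frac\sigma2-\nu\Big)c,\qquad\Big(1-\frac\rho{1-\eta}\Big)c_1\ge(1-\nu)c. \tag{4.2}$$

We show that Algorithm 1 generates this sequence.

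Write $x=x^k$ and $\zeta=\zeta_k$. By (2.1), $p=-x$, so $p^TMp=c\zeta^2$. The trial point $x'=(1-\lambda)x$ satisfies

$$f(x')-f(x)=-\lambda f(x)-\lambda(1-\lambda)c\zeta^2. \tag{4.3}$$

For $\lambda=\lambda_k$ we have $x'=x^{k+1}$, and $\phi_r=f$ at both points. Since $1-\lambda_k\ge1/2$, (4.3) implies (2.3).

Now let $\lambda_k/\rho\le\lambda\le1$. Then $1-1/\zeta\le\rho\lambda/(1-\eta)$, and (4.2) gives

$$-x_1'F_1(x')=(1-\lambda)\Big(\lambda-1+\frac1\zeta\Big)c_1\zeta^2\ge\lambda(1-\lambda)(1-\nu)c\zeta^2 .$$

Also $\phi_r(x')\ge x_2'F_2(x')=f(x')-x_1'F_1(x')$. With (4.2) and (4.3), this yields

$$\phi_r(x')-\phi_r(x)\ge-\lambda f(x)-\lambda\nu c\zeta^2>-\frac\sigma2\lambda c\zeta^2 .$$

So every longer trial step is rejected, and (a) follows.

(b) Construct $M$ and $a$ for constants $\mu<\mu'<L'<L$ whose value of $\chi$ still exceeds $\chi_*$. The open set $\{x>0:M(x-a)<0\}$ is nonempty. Fix a point $\hat x$ in it, off the line spanned by $a$. Fix also a compactly supported $C^\infty$ function $\xi$ that equals $1$ near $\hat x$ and $0$ near that line. With $F$ and $x^0$ as in (a), put

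$$g=F(x^0),\qquad\tilde F(x)=F(x)-\nabla\big(\xi(x)\,g^Tx\big).$$

By taking $\delta$ small and then $m$ large, we make $g$ and $x^0-a$ as small as we wish. The matrix $\tilde F'(x)-M$ is symmetric and has norm $O(\|g\|)$ uniformly in $x$. Hence $\tilde F$ belongs to the class with constants $\mu,L$. The run from $x^0$ is unchanged, since $\tilde F=F$ near the line.

For $x$ near $\hat x$ we have $\tilde F(x)=M(x-x^0)<0$, so $p(x)=x^0-x$. The merit function of $\tilde F$ satisfies

$$\phi_r(x)-\phi_r(x^0)=\frac r2\|Mp\|^2-g^Tx^0\ge\frac{r\mu}2p^TMp-g^Tx^0 .$$

Here $p$ is close to the fixed nonzero vector $a-\hat x$, and $r\mu>\sigma$. For small $g$ the unit step is therefore accepted throughout a neighbourhood of $\hat x$. It leads to $x^0$, from which the iterates converge to $a$. Q.E.D.

For instance, let $\rho=\sigma=1/2$ and

$$F(x)=\Big(x_1+4x_2-5,\ -4x_1+x_2+\frac{13}4\Big)^T .$$

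Then (4.2) holds with $a=(1,1)^T$, $\delta=1/4$, $m=4$ and $\nu=1/50$. The iterates $x^k=\prod_{j>k}(1-16^{-j})^{-1}a$ converge to $(1,1)^T$, whereas $x^*=(18/17,\,67/68)^T$.

Theorems 3.3 and 4.1 together answer the question of the introduction.

**Theorem 4.2.** *Let $0<\mu<L$, let (3.1) hold, and fix one of the classes $\mathcal C(\mu,L)$, $\mathcal S(\mu,L)$. The following are equivalent.*

(i) *For every $F$ in the class, Algorithm 1 converges to $x^*$ from every $x^0\ge0$.*

(ii) *For every $F$ in the class, it does so from almost every $x^0\ge0$.*

(iii) *$\rho\ge(\chi-1+\sigma)/(\chi+1)$.*

**Problem 2.** Given $\rho\in(0,1)$, put $\varepsilon=(1-\rho)/1000$, $s=1/\varepsilon$ and $\beta=(1+\rho)/2$. Let $F(x)=Mx-b$, where

$$M=\begin{pmatrix}1&s&-s&0\\-s&1&s&0\\s&-s&1&0\\0&0&0&1\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\\\beta\\1\end{pmatrix}.$$

Here $\mu=1$ and $\kappa=\sqrt{1+3s^2}<2000/(1-\rho)$. Cyclic matrices were used by Ben Gharbia and Gilbert [2] to make the undamped Newton-min method cycle. In our example the signs of $F_1,F_2,F_3$ rotate while the steps shrink, so that $x_4$ never reaches its target.

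**Theorem 4.3.** *The following holds for Problem 2 and for all affine problems with sufficiently close data. For each $r>0$ there is an open set $W$, with $x^*$ in its closure, such that the iteration $x^{k+1}=x^k+\lambda_kp(x^k)$ with $x^0\in W$ converges to a non-solution whenever*

(a) *$\lambda_k\in\{1,\rho,\rho^2,\dots\}$ and $\phi_r(x^{k+1})\le\phi_r(x^k)$ for all $k$, or*

(b) *$\lambda_k$ minimizes $\phi_r(x^k+\lambda p(x^k))$ over $[0,1]$ for all $k$.*

*Proof.* Write $w=F(x)$, $\ell=w_1+w_2+w_3$ and $h=w_1^++w_2^++w_3^+$. The indices $j,j+1,j+2$ are read cyclically in $\{1,2,3\}$.

*Estimates for one step.* Let $\bar b=(2+\beta)/3>5/6$. The leading $3\times3$ block of $M$ fixes $(1,1,1)^T$ and multiplies lengths by $\sqrt{1+3s^2}$ on the orthogonal plane. It follows that $x^*=M^{-1}b>0$ and $|x_i^*-\bar b|<\varepsilon/4$ for $i\le3$. Let $U$ be an open ball about $x^*$ on which $x>0$ and $|w_i|<1/10$ for all $i$.

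Say that $x\in U$ has *type $j$* if $w_j\le0<w_{j+1}$ and $w_4<0$. The vector $y^j=b_je_j+e_4$ satisfies

$$F_j(y^j)=F_4(y^j)=0,\qquad F_{j+1}(y^j)=-sb_j-b_{j+1},\qquad F_{j+2}(y^j)=sb_j-b_{j+2}>0 .$$

So $x+p(x)=y^j$ at every point of type $j$, whatever the sign of $w_{j+2}$. A step of length $\lambda$ leads to $w'=(1-\lambda)w+\lambda F(y^j)$. Put $X=w_{j+1}$, $Y=w_{j+2}$ and $t=sb_j\lambda$, so that $\varepsilon t\le\lambda\le2\varepsilon t$. Primes denote values after the step. Then

$$w_j'=(1-\lambda)w_j,\qquad w_4'=(1-\lambda)w_4, \tag{4.4}$$

$$t\le X-X'\le(1+3\varepsilon)t,\qquad(1-3\varepsilon)t\le Y'-Y\le t,\qquad\lambda\le\ell-\ell'\le5\varepsilon t. \tag{4.5}$$

Where $w_4\le0$, we have

$$\phi_r=\bar b\,h+\sum_{i\le3}(x_i^*-\bar b)w_i^++\Big[\sum_{i\le3}(x_i-x_i^*)w_i^++\frac r2\|w^-\|^2\Big].$$

Along a step, the middle term is Lipschitz in $t$ with constant at most $\frac\varepsilon4(2+4\varepsilon)$. The bracket is a sum of products of two Lipschitz functions vanishing at $x^*$, so its Lipschitz constant on $U$ tends to $0$ with the radius of $U$. We can therefore choose $U$ so small that

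$$\phi_r/\bar b-h\ \text{ is $\varepsilon$-Lipschitz in $t$ along any such step, within }U. \tag{4.6}$$

These estimates survive a small perturbation of $M$ and $b$, with $\bar b$ and $t$ still defined by the unperturbed numbers. Indeed, $y^j$ becomes the vector supported on $\{j,4\}$ at which $F_j=F_4=0$, and both $y^j$ and $x^*$ depend continuously on the data. So (4.4) stays exact, and the bounds used for (4.5) and (4.6) have room to spare.

*The starting set.* By Lemma 2.1, there is $\phi_0>0$ such that $x\ge0$ and $\phi_r(x)<\phi_0$ imply $x\in U$. Define

$$W=\{x\in U:\ \phi_r(x)<\phi_0,\ \ w_4<0,\ \ -\varepsilon\ell<w_1<0,\ \ -\varepsilon\ell<w_3<0\}.$$

This set is open, has $x^*$ in its closure, and consists of points of type 1. From $x^0\in W$ all iterates stay in $U$. Since $y^j\notin U$, a step from a point of type $j$ has $\lambda<1$ and keeps $w_4<0$.

*Phases.* The type remains $j$ until the first step with $X'\le0$. Call the steps up to and including that one a *phase*. A phase may be infinite. Number the phases $m=0,1,\dots$. Let $\ell_m$ be the value of $\ell$ at the start of phase $m$, and let $d_m=-X'\ge0$ be the overshoot in its last step. Let $d_{-1}=w_1^-$ and $d_{-2}=w_3^-$, evaluated at $x^0$.

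We prove by induction that phase $m$, if it is reached, starts at a point of type $j\equiv m+1\pmod 3$ with

$$\ell_m>0,\qquad w_j^-\le d_{m-1}\le30\varepsilon\ell_m,\qquad Y^-\le d_{m-2}\le30\varepsilon\ell_m. \tag{4.7}$$

This is true for $m=0$. Assume it up to $m$. At the start of phase $m$ we have $X\le(1+60\varepsilon)\ell_m$, and during the phase $w_j^-$ and $Y^-$ do not increase.

In the last step, if there is one, $\phi_r$ does not increase. So (4.6) and (4.5) give

$$\varepsilon t\ge h'-h=(Y')^+-Y^+-X\ge(1-3\varepsilon)t-Y^--X,$$

that is,

$$(1-4\varepsilon)t\le X+Y^-. \tag{4.8}$$

Every other step lowers $X$ by at least $t$ and leaves it positive. Hence the sum of the values of $t$ over the phase is at most

$$\frac{1+90\varepsilon}{1-4\varepsilon}\,\ell_m\le(1+95\varepsilon)\ell_m\le1.1\,\ell_m. \tag{4.9}$$

By (4.5), $\ell\ge(1-6\varepsilon)\ell_m>0$ throughout the phase and at its end. If the phase is infinite, the induction stops here. Otherwise $Y'=\ell'-w_j'-X'>0$ after the last step, so the next point has type $j+1$. Moreover, (4.5), (4.8) and (4.9) give

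$$d_m\le(1+3\varepsilon)t-X\le Y^-+8\varepsilon\ell_m, \tag{4.10}$$

where $X,Y$ are the values just before the last step.

We claim that

$$d_m\le24\,\varepsilon\,\ell_{\max\{m-4,0\}}. \tag{4.11}$$

In case (b), in fact $d_m=0$. For if $X'<0$, then $h=w_{j+2}$ near the end of the step, and its slope in $t$ is at least $1-3\varepsilon$. By (4.6), a slightly shorter step would give a smaller value of $\phi_r$.

In case (a), call a finite phase *critical* if $Y<0$ just before its last step. At that moment $X\ge\ell$. Thus the last step of a critical phase $i\le m$ satisfies

$$(1-9\varepsilon)\ell_i\le t\le(1+95\varepsilon)\ell_i .$$

Suppose that $m\ge4$ and that phases $m-4$, $m-2$, $m$ are all critical. Since $\ell_m\ge(1-24\varepsilon)\ell_{m-4}$, the ratio of any two of their last values of $t$ is at least

$$\frac{1-33\varepsilon}{1+95\varepsilon}\ge1-128\varepsilon>1-500\varepsilon=\beta .$$

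But these phases have three different types. In type 1, $t$ is $s$ times a power of $\rho$, and in type 3 it is $s\beta$ times a power of $\rho$. The ratio of the smaller of two such numbers to the larger is at most $\max\{\beta,\rho/\beta\}=\beta$, a contradiction.

So one of the three phases is not critical. By (4.10), $d_i\le d_{i-2}+8\varepsilon\ell_i$ for each phase $i\le m$, and $d_i\le8\varepsilon\ell_i$ if it is not critical. This proves (4.11) for $m\ge4$. For $m\le3$ the same recursion gives $d_m\le17\varepsilon\ell_0$.

The bound (4.11) also holds with $m-1$ in place of $m$. Since $\ell_{m+1}\ge0.96\,\ell_{\max\{m-5,0\}}$, both $d_m$ and $d_{m-1}$ are at most $30\varepsilon\ell_{m+1}$. This gives (4.7) for $m+1$.

*Conclusion.* We have shown that $\ell>0$ at every iterate. By (4.5), $\sum_k\lambda_k\le\ell_0<1/2$, so $x^k$ has a limit $z$. By (4.4),

$$F_4(z)=F_4(x^0)\prod_k(1-\lambda_k)\le\tfrac12F_4(x^0)<0 .$$

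Thus $z$ is not a solution. Q.E.D.

**Remark 1.** By Theorem 4.3, no choice of $\rho$, $\sigma$ and $r$ makes Algorithm 1 even locally convergent on all strongly monotone affine problems. The condition number of Problem 2 has order $1/(1-\rho)$. Theorem 3.3 shows that this order is optimal as $\rho\to1$.

**Remark 2.** The sequence in Theorem 4.1(a) does not depend on $r$, so the penalty update proposed in [7, Remark 2] does not prevent the failure. For values $r>1/(2\mu)$ that violate (3.1), we have proved that the threshold is necessary for convergence from every starting point, but not that it is sufficient. Theorem 3.4 covers these values for Algorithm 2.
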